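# Sparsity and the Power of Chi-Square Tests of Many Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial penalized tests of Shi, Song, Chen and Li examine $r$ linear constraints on $m$ regression coefficients, which are left unpenalized. We ask how much power could be gained from knowing that at most $k$ of these coefficients are nonzero. We first treat the Gaussian limit experiment, with homogeneous constraints and a covariance matrix of bounded condition number. If $k\gg(r+m^{1/2}r^{1/4})\log^6m$, then for every hypothesis matrix the noncentral $\chi^2$ power function is asymptotically the maximin power. For a Gaussian random hypothesis matrix, we find the minimax separation rate for all $r$ and $k$, including its logarithmic factors. When $r=o(m)$, this rate shows that the threshold above is sharp up to logarithms. When $k\asymp m^a$ with $1/2<a<1$, the rate falls by a power of $m$ as $r$ moves from $k-1$ to $k$. Under regularity and growth conditions, the rate-optimal tests extend to generalized linear models with known dispersion. The impossibility results extend to the Gaussian linear model and, under a stronger growth condition, to the other models.

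*Keywords and phrases:* Linear hypothesis, Maximin power, Minimax testing, Partial penalization, Sparsity.

## 1. Introduction

Minimax testing under sparsity is well understood for two kinds of linear hypotheses. The first fixes the whole parameter vector. Its separation rate was found by Baraud (2002) and Collier, Comminges and Tsybakov (2017) for Gaussian means, and by Carpentier et al. (2018) for regression. The second imposes one constraint. Cai and Guo (2017) studied structured loadings, and Xie and Huang (2025) obtained the rate for an arbitrary loading in the Gaussian sequence model. Xie and Huang (2026) treat regression with unknown design covariance. Collier and Dalalyan (2017) study the estimation of a particular vector-valued functional. We know of no minimax theory for testing a growing number of dense constraints on a sparse vector.

Such hypotheses are the subject of Shi, Song, Chen and Li (2019), abbreviated SSCL. In a high dimensional generalized linear model (GLM), they test $C\beta_{\mathcal M}=t$, where $|\mathcal M|=m$ and $C$ has rank $r$. Only coefficients outside $\mathcal M$ are penalized. Their Wald, score and likelihood ratio tests share the asymptotic power function

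$$\Pi_r(\gamma)=\Pr\{\chi^2(r,\gamma)>\chi^2_\alpha(r)\},\tag{1.1}$$

where $\gamma$ is the noncentrality and $\chi_\alpha^2(r)$ is the upper $\alpha$-quantile of $\chi^2(r)$. Jacobson (2024) gives guarantees for computable versions. The power tends to one only if $\gamma\gg\sqrt r$, and Section 4.1.3 of SSCL shows power being lost as more coefficients enter the hypothesis. These tests make no use of sparsity inside $\mathcal M$. We determine how far (1.1) can be improved when $\|\beta_{\mathcal M}\|_0\le k$.

The obstacle to a lower bound is the null hypothesis. Comparing sparse alternatives with the point zero gives the wrong rate when $r$ is large and $k$ is much larger than $r$ and $\sqrt m$. One then needs a prior on nonzero sparse vectors that satisfy all $r$ constraints exactly, and the coordinates of such a prior are dependent.

The paper makes three contributions. First, for every $C$, we show that (1.1) is the maximin power up to $o(1)$ once $k$ exceeds $r+m^{1/2}r^{1/4}$ by a sufficient logarithmic factor. Second, for a random $C$, we find the exact order of the separation rate, which is discontinuous at $r=k$. Both results concern a well-conditioned Gaussian experiment with $t=0$. Third, we give conditions under which they carry over to GLMs.

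Several ideas in the proofs come from earlier work. That sparse contamination can imitate a common shift underlies the lower bounds of Cai and Jin (2010), Carpentier et al. (2021) and Kotekal and Gao (2024). We combine this with leverage score sampling (Drineas, Mahoney and Muthukrishnan, 2006) and a repeated correction that resembles the golfing scheme of Gross (2011). For random $C$, we plant a sparse null vector through a negative spike, as Ding et al. (2021) did for a computational problem. We then use the second moment method for spiked models (Perry et al., 2018), conditionally on the observations.

Section 2 treats arbitrary hypotheses, Section 3 random hypotheses, and Section 4 GLMs. Section 5 contains the proofs.

## 2. A power bound for every hypothesis matrix

### 2.1. Model setup

Theorem 2.1 of SSCL shows that their estimator of $\theta=\sqrt n\beta_{\mathcal M}$ behaves like

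$$y\sim N(\theta,\Omega),\qquad\theta\in\mathbb R^m.\tag{2.1}$$

Until Section 4 we work in (2.1), with $\Omega$ known and $\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)\le\kappa$. The constants $\kappa$ and $\alpha\in(0,1)$ are fixed, and $1\le r,k\le m$. For an $r\times m$ matrix $C$ of rank $r$, the noncentrality for $H_0:C\theta=0$ is

$$\gamma(\theta)=(C\theta)^T(C\Omega C^T)^{-1}C\theta.$$

Let $\Theta_k=\{\theta:\|\theta\|_0\le k\}$. The maximin power is

$$\Pi^*(\gamma)=\sup_\varphi\ \inf\{\mathrm E_\theta\varphi:\theta\in\Theta_k,\ \gamma(\theta)\ge\gamma\}.\tag{2.2}$$

The supremum is over randomized tests with $\mathrm E_\theta\varphi\le\alpha$ whenever $\theta\in\Theta_k$ and $C\theta=0$. Tests may depend on $C,\Omega,k$ and $\gamma$. The Wald test gives $\Pi^*\ge\Pi_r$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance.

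### 2.2. Optimality of the chi-square power function

**Theorem 2.1.** *There is a constant $A=A(\alpha,\kappa)$ with the following property. For every $m\ge2$, every $C$ of rank $r$ and every $\gamma>0$, if*

$$k\ge A\,(r+\sqrt{m\gamma})\log^6m,\tag{2.3}$$

*then $0\le\Pi^*(\gamma)-\Pi_r(\gamma)\le A/m$.*

Apply this for $\gamma\le A_m\sqrt r$, where $A_m\to\infty$ slowly. For larger $\gamma$ we have $\Pi_r(\gamma)\to1$. This gives the following corollary.

**Corollary 2.1.** *If $m\to\infty$ and*

$$k\gg(r+m^{1/2}r^{1/4})\log^6m,\tag{2.4}$$

*then $\sup_{\gamma>0}|\Pi^*(\gamma)-\Pi_r(\gamma)|\to0$, uniformly in $C$.*

**Remark 2.1.** Condition (2.4) allows $k/m\to0$ polynomially fast. For example, take any $r\asymp\sqrt m$ constraints. Knowing that only $m^{0.63}$ coefficients are nonzero then adds nothing to the limiting maximin power.

**Remark 2.2.** Theorem 2.1 also holds for $H_0:C\theta=t$. Translating by a solution with at most $r$ nonzero coordinates changes only the constant in (2.3).

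## 3. Separation rates for random hypotheses

Let $G$ be an $r\times m$ matrix of independent $N(0,1)$ variables, and let $C=(GG^T)^{-1/2}G$. The row space of $C$ is uniformly distributed. The statistician knows $C$, and (2.2) is computed for each realization. Define

$$L=\log\Big(e+\frac{m\min(r,k)}{k^2}\Big),\qquad
\tau_*^2=\begin{cases}\log\{1+m\sqrt r/(k^2L)\},&r<k,\\ \log(1+\sqrt m/k),&r\ge k,\end{cases}$$

and

$$\gamma^*=\frac{k(r+kL)\tau_*^2}{m}.\tag{3.1}$$

### 3.1. Test statistic

A new statistic is needed only when $r<k$ and $k^2L<m\sqrt r$. After adding noise and rescaling, suppose that $\Omega=I$. Draw an independent $z'\sim N(0,I)$. Then $y^\pm=(y\pm z')/\sqrt2$ are independent $N(\theta/\sqrt2,I)$ vectors.

Let $\psi_a(x)=\operatorname{sgn}(x)(|x|-a)_+$, applied coordinatewise. Put $\tau=2\tau_*$ and $\omega=\sqrt{2L/m}$. Fix a $1/2$-net $\mathcal U$ of the unit sphere in $\mathbb R^r$ with $|\mathcal U|\le5^r$, and set $v_u=\psi_\omega(C^Tu)$. We estimate the bias caused by thresholding by

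$$\hat\nu\in\arg\min_{\|\nu\|_1\le k\tau}\ \max_{u\in\mathcal U}\big|v_u^T\{y^--\psi_\tau(y^-)-\nu\}\big|.$$

With $Z\sim N(0,1)$, the thresholded Wald statistic is

$$T=\|C\{\psi_\tau(y^+)+\hat\nu\}\|^2-r\,\mathrm E\psi_\tau(Z)^2.\tag{3.2}$$

### 3.2. The minimax rate

**Theorem 3.1.** *Let $m\to\infty$, with arbitrary sequences $1\le r,k\le m$. The following limits hold in probability over $C$.*

*(i) If $\gamma/\gamma^*\to0$, then $\Pi^*(\gamma)\to\alpha$.*

*(ii) If $\gamma/\gamma^*\to\infty$, then $\Pi^*(\gamma)\to1$.*

Up to logarithmic factors, $\gamma^*$ takes the values below. The Wald test has separation rate $\sqrt r$ in all four cases.

| | $r<k$ | $r\ge k$ |
|---|---|---|
| $k\le\sqrt m$ | $k^2/m$ | $kr/m$ |
| $k>\sqrt m$ | $\min(\sqrt r,\ k^2/m)$ | $r/\sqrt m$ |

**Remark 3.1.** Suppose that $r=o(m)$. If $r\ge k$, then $\gamma^*\le(r+kL)/\sqrt m=o(\sqrt r)$. If $r<k$, then $\gamma^*\asymp\sqrt r$ exactly when $k^2L\gtrsim m\sqrt r$. Hence the Wald test is rate optimal if and only if, for all large $m$,

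$$k>r\quad\text{and}\quad k\gtrsim\frac{m^{1/2}r^{1/4}}{\sqrt{\log(er)}}.$$

Neither term in (2.4) can therefore be removed. Whenever $\gamma^*\ll\gamma\ll\sqrt r$, the power (1.1) tends to $\alpha$ while the maximin power tends to one.

**Remark 3.2.** One additional constraint can change the rate by a power of $m$. For $k=\lfloor m^{2/3}\rfloor$,

$$\gamma^*\asymp m^{1/3}\ \text{ at }r=k-1,\qquad\gamma^*\asymp m^{1/6}\log m\ \text{ at }r=k.$$

At $r=k$ the sparse null hypothesis is the point zero. At $r=k-1$ it is a finite union of lines, and these lines already make the Wald test rate optimal.

**Remark 3.3.** The program defining $\hat\nu$ has size exponential in $r$. If we take $\hat\nu=0$, the bound (5.7) below controls the bias, at the cost of a factor $\log(em/k)/L$ in the rate. In the range where (3.2) is used, $L\ge\frac12\log r$. The factor is thus bounded when $r$ grows as a power of $m$.

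## 4. Generalized linear models

Let $Y_1,\dots,Y_n$ be independent, with densities proportional to $\exp\{Y_iX_i^T\beta-b(X_i^T\beta)\}$ with respect to a fixed measure. The design is fixed, $b$ is three times continuously differentiable, and the dispersion is known and equal to one.

Fix $\beta^*$, let $S$ be its support outside $\mathcal M$, and put $d=|S|+m$. We restrict $X_i$ and $\beta$ to the coordinates in $\mathcal M\cup S$. Define

$$K(\beta)=\frac1n\sum_ib''(X_i^T\beta)X_iX_i^T,\qquad\Delta_n=n^{-3/2}\sum_i\|X_i\|^3.$$

Let $\Omega$ be the $\mathcal M\times\mathcal M$ block of $K(\beta^*)^{-1}$. The following conditions are to hold uniformly on $\mathcal N=\{\beta:\|\beta-\beta^*\|\le\sqrt{d\log n/n}\}$.

**(B1)** The eigenvalues of $K(\beta)$ lie in $[1/c_0,c_0]$ for a known constant $c_0$.

**(B2)** $\max_j\lambda_{\max}\{n^{-1}\sum_i|X_{ij}b'''(X_i^T\beta)|X_iX_i^T\}=O(1)$.

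**(B3)** $\max_i\mathrm E_\beta|Y_i-b'(X_i^T\beta)|^3=O(1)$.

These are locally uniform versions of parts of (A1) and (A3) in SSCL. When $\beta^*_{\mathcal M}=0$, define $\Pi_n^*$ as in (2.2), with tests based on $Y$, parameters $\beta\in\mathcal N$, and $\theta=\sqrt n\beta_{\mathcal M}$.

**Theorem 4.1.** *Assume (B1)–(B3), $m\to\infty$ and $d=o(n^{1/3})$.*

*(i) Let $\beta^*_{\mathcal M}=0$. Suppose that the model is the Gaussian linear model or that $m^{3/2}\Delta_n\to0$. Under (2.4), $\Pi_n^*(\gamma)\le\Pi_r(\gamma)+o(1)$ uniformly in $\gamma$ and $C$. For the random $C$ of Section 3, any $k$ and $\gamma=o(\gamma^*)$, we have $\Pi_n^*(\gamma)\to\alpha$ in probability.*

*(ii) Let $\beta^*$ be the true parameter, and suppose that $\Delta_n\to0$. Let $\hat\beta$ be an estimator whose support outside $\mathcal M$ is $S$ with probability tending to one, and which satisfies*

$$\sqrt n(\hat\beta-\beta^*)=K(\beta^*)^{-1}n^{-1/2}\sum_iX_i\{Y_i-b'(X_i^T\beta^*)\}+o_p(1)\tag{4.1}$$

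*in Euclidean norm. Let $\hat\Omega$ be the plug-in estimate of $\Omega$ in the selected model, or zero if that estimate is undefined or has norm above $c_0$. Given the data, draw $\hat y\sim N(\sqrt n\hat\beta_{\mathcal M},\,2c_0I-\hat\Omega)$. Then*

$$\mathrm{TV}\{\hat y,\ N(\sqrt n\beta^*_{\mathcal M},2c_0I)\}\to0.$$

**Remark 4.1.** Selection consistency and (4.1) are the conclusions of Theorem 2.1 of SSCL, and their condition (3.4) implies $\Delta_n\to0$. By part (ii), the tests of Theorem 3.1 can be applied to $\hat y$ without knowledge of $S$. Their rejection probabilities change by $o(1)$.

**Remark 4.2.** Part (i) holds even when $S$ is known. Its least favorable parameters move $\beta_S$ by only $O(\sqrt{m/n})$, which is negligible against the minimal signal assumed by SSCL. For bounded covariates, its growth condition holds if $md=o(n^{1/3})$. We do not claim that this condition, or the power of the logarithm in (2.3), is optimal.

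## 5. Technical proofs

Rescaling $\theta$ and $y$ together leaves (2.2) unchanged. In Sections 5.1 and 5.2 we therefore assume $I\preceq\Omega\preceq\kappa I$. The three lemmas are proved in Section 5.4.

### 5.1. Proof of Theorem 2.1

**Lemma 5.1.** *Let $D\ge2$ be an integer and let $0<\varepsilon\le1$. There are laws $F_{\varepsilon,\mu}$, $\mu\in\mathbb R$, on $[-1,1]$, with mean zero and variance $\varepsilon/2$, such that:*

*(a) $F_{\varepsilon,\mu}(\{-\mu\})\ge1-\varepsilon$ whenever $|\mu|\le\varepsilon/(4D^2)$;*

*(b) $\mathrm{TV}\{F_{\varepsilon,\mu}*N(0,1),\,F_{\varepsilon,0}*N(0,1)\}\le(D!)^{-1/2}$ for all $\mu$.*

For each $h\in\mathbb R^r$ we construct a prior on $\{C\theta=h\}$ under which almost all information about $h$ lies in $Cy$. By enlarging $A$, we may assume that $m$ is large. The argument has five steps.

*Step 1: Weights.* Normalize $C$ so that $C\Omega C^T=I$. Put $H=\Omega C^T$ and $P=HC$. Then $CH=I$, $\|C\|\le1$ and $\|H\|\le\sqrt\kappa$.

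Let $\ell_j$ be the squared norm of row $j$ of $H$ plus the squared norm of column $j$ of $C$. We have

$$\sum_j\ell_j\le2\kappa r,\qquad|P_{jl}|\le\sqrt{\ell_j\ell_l},\qquad\sum_lP_{jl}^2\le\ell_j.\tag{5.1}$$

Set $D=\lceil\log m\rceil$, $N=4D$ and

$$q=1600D^5(r+\sqrt{m\gamma}),\qquad\varepsilon_j=\min\Big(1,\frac qm+\frac{q\ell_j}r\Big).$$

Let $\sigma_j=\sqrt{q/(m\varepsilon_j)}$ if $\varepsilon_j<1$, and $\sigma_j=0$ otherwise. Then $\sigma_j\le1$ and $\sum_j\varepsilon_j\le3\kappa q$.

*Step 2: The prior.* Start with $\mu^1=Hh$. At stage $i=1,\dots,N$, given the past, draw independently

$$V^i_j\sim F_{\varepsilon_j,\,2^i\mu_j^i/\sigma_j},\qquad\delta^i_j=2^{-i}\sigma_jV_j^i,$$

with $\delta_j^i=0$ when $\sigma_j=0$. Put

$$\theta^i=\mu^i+\delta^i,\qquad\mu^{i+1}=-P\delta^i.$$

Thus each stage replaces a dense vector by a random version of it, and passes the error in the constraints to the next stage. Since $CP=C$, the sum telescopes to $C\sum_i\theta^i=h+C\delta^N$.

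Choose $r$ columns of $C$ with the largest absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence there is an $r$-sparse vector $\theta^0$ with

$$C\theta^0=-C\delta^N,\qquad\|\theta^0\|\le\sqrt r\,\|\delta^N\|_1\le m^{3/2}2^{-N}\le1/m.$$

Let $\pi_h$ be the law of $\theta=\sum_{i=0}^N\theta^i$. Under this law $C\theta=h$ exactly, and so $\gamma(\theta)=\|h\|^2$.

We take either $h=0$ or $h$ uniform on the sphere of radius $\sqrt\gamma$. Condition (2.3) and $k\le m$ imply $\gamma\le m$. Together with $\|\delta^i\|\le2^{-i}\sqrt m$, this gives

$$\|\theta\|\le4\sqrt{\kappa m}.\tag{5.2}$$

*Step 3: Sparsity.* Call $(i,j)$ regular if $\varepsilon_j=1$ or

$$|\mu^i_j|\le\frac{2^{-i}q}{4D^2}\sqrt{\frac{\ell_j}{mr}}.\tag{5.3}$$

If $\varepsilon_j<1$, then $\sigma_j\varepsilon_j\ge q\sqrt{\ell_j/(mr)}$. By Lemma 5.1(a), a regular pair therefore has $\theta^i_j\ne0$ with conditional probability at most $\varepsilon_j$.

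A coordinate of a uniform unit vector in $\mathbb R^r$ is sub-Gaussian with variance proxy $1/r$. Hence $|\mu^1_j|\le3\sqrt{D\gamma\ell_j/r}$, except with probability $2m^{-4}$. This implies (5.3) at $i=1$, because $q\ge24D^{5/2}\sqrt{m\gamma}$.

Given the stages before $i$, the sum $\mu_j^{i+1}=-\sum_lP_{jl}\delta_l^i$ has independent centered terms. By (5.1), its variance is at most $4^{-i}q\ell_j/m$, and each term is bounded by $2^{-i}\sqrt{r\ell_j/m}$. Since $q\ge Dr$, Bernstein's inequality gives

$$\Pr\big(|\mu^{i+1}_j|>5\cdot2^{-i}\sqrt{Dq\ell_j/m}\big)\le2m^{-4}.$$

Outside this event (5.3) holds at $i+1$, because $q\ge1600D^5r$. So all pairs are regular except with probability $2Nm^{-3}$.

Let $U$ count the regular pairs with $\theta_j^i\ne0$. Conditioning stage by stage gives $\mathrm Ee^U\le\exp(2N\sum_j\varepsilon_j)$. Thus $U\le6\kappa Nq+D$ except with probability $1/m$. If $A$ is large enough, (2.3) yields

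$$\Pr(\theta\notin\Theta_k)=O(1/m)\tag{5.4}$$

for both choices of $h$.

*Step 4: The remaining coordinates.* Given $\theta$, the vectors $Cy$ and $(I-P)y$ are independent, since $(I-P)\Omega C^T=0$. Under $\pi_h$, the conditional law of $Cy$ is always $N(h,I)$. The two vectors therefore remain independent after mixing over $\pi_h$.

Write the noise as $\sum_{i=0}^Nz^i$, with independent Gaussian terms such that $z^i\sim N\{0,4^{-i}\operatorname{diag}(\sigma_j^2)\}$ for $i\ge1$. This is possible because $\Omega\succeq I$. Deleting $\theta^0$ changes the law of $y$ by at most $1/m$ in total variation. Since $(I-P)\mu^i=0$,

$$(I-P)(y-\theta^0)=(I-P)\Big\{z^0+\sum_{i=1}^N(\delta^i+z^i)\Big\}.$$

By Lemma 5.1(b), the conditional law of $\delta^i+z^i$ is within $m(D!)^{-1/2}$ of a law that depends on neither $h$ nor the past. Replacing these conditional laws one at a time costs at most $Nm(D!)^{-1/2}=O(1/m)$. Hence there is a law $Q$, free of $h$, such that under $\pi_h$

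$$\mathrm{TV}\{(Cy,(I-P)y),\ N(h,I)\otimes Q\}=O(1/m).\tag{5.5}$$

*Step 5: Power.* Let $\varphi$ be a level $\alpha$ test in (2.2), and put $\tilde\varphi(w)=\int\varphi(Hw+x)\,Q(dx)$. By (5.4) and (5.5), $\tilde\varphi$ has size at most $\alpha'=\alpha+O(1/m)$ under $N(0,I)$. Its average power over $\|h\|^2=\gamma$ is at least the minimum power of $\varphi$, less $O(1/m)$.

The likelihood ratio of this spherical mixture increases with $\|w\|$. As in Wald (1943), the Neyman–Pearson lemma bounds the average power by that of the level $\alpha'$ chi-square test. Optimal power is a nonnegative concave function of the level, so this bound is at most $(\alpha'/\alpha)\Pi_r(\gamma)$. The theorem follows. ∎

### 5.2. Proof of Theorem 3.1

Here $\|C\theta\|^2/\kappa\le\gamma(\theta)\le\|C\theta\|^2$. Adding noise turns $N(\theta,I)$ into $N(\theta,\Omega)$, and turns the latter into $N(\theta,\kappa I)$. It is thus enough to treat $\Omega=I$.

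For part (i) we use the following prior $\pi$, with an amplitude $\sigma>0$ to be chosen. Take $k$ disjoint blocks of $B=\lfloor m/k\rfloor$ coordinates. In block $i$, put the value $\sigma\xi_i$ at one uniformly chosen position, where $\xi_i$ is uniform on $[-2,-1]\cup[1,2]$. All choices are independent, and the other coordinates are zero.

Let $Q$ now denote the law of $y=\theta+z$, where $\theta\sim\pi$ and $z\sim N(0,I)$. Given $y\sim Q$, let $\theta,\theta'$ be independent posterior draws. Put

$$R=\frac{\theta^T\theta'}{\|\theta\|\|\theta'\|},\qquad\Lambda=e^{16\sigma^2}.$$

**Lemma 5.2.** *The law of $(\theta,\theta')$ has density at most $\Lambda^k$ with respect to $\pi\otimes\pi$. Moreover, $\mathrm E\cosh^r(aR)\to1$ for any sequence $a\ge0$ such that*

$$a^2r\Big\{\frac{k^2(\Lambda-1)^2}{m^2}+\frac{\Lambda e^{4ar/k}}m\Big\}\to0.\tag{5.6}$$

Steps 1–4 prove (i), and Steps 5–6 prove (ii).

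*Step 1: Reductions.* Choose $\epsilon\to0$ with $\epsilon\ge m^{-1/2}$ and $\gamma=o(\epsilon^4\gamma^*)$. Passing to subsequences, we may treat the cases below separately.

Decreasing $k$ can only increase $\Pi^*$. Suppose that $r<k$, in which case $\gamma^*\le2\sqrt r$.

- If $r\ge\epsilon m$, replace $k$ by $r$. The new $\gamma^*$ is at least $(\log2)r/\sqrt m\gtrsim\epsilon\sqrt r$.
- If $r<\epsilon m$, replace $k$ by $\min(k,\lfloor\sqrt{mr}\rfloor)$, which still exceeds $r$. If this changes $k$, the new $\gamma^*$ is of order $\sqrt r$.

We may therefore assume that $\gamma=o(\epsilon^3\gamma^*)$, that $x:=m\min(r,k)/k^2\ge1$, and that $B\to\infty$ if $r<k$.

Take $\sigma^2=\epsilon\tau_*^2/16$. Since $\tau_*^2\le L=\log(e+x)$ and $kL\le2m$, we have

$$\Lambda\le e^{\epsilon L},\qquad\Lambda-1\le\epsilon(e^{\tau_*^2}-1),\qquad\|\theta\|^2\le m.$$

Let $\mathbb Q$ be the law under which $G$ is standard Gaussian and $y\sim Q$ is independent of $G$. We construct an alternative and a null law for $(G,y)$, both close to $\mathbb Q$.

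*Step 2: The alternative.* Let $a=\epsilon kL/r$. Independently draw $\theta\sim\pi$, a uniform $u\in\{\pm1\}^r$, a standard Gaussian matrix $G_0$, and $z$. Let $\mathbb P_1$ be the law of

$$G=G_0+\sqrt a\,u\theta^T/\|\theta\|,\qquad y=\theta+z.$$

Its density with respect to $\mathbb Q$ is the likelihood ratio of $G$, averaged over $u$ and over the posterior of $\theta$ given $y$. The second moment of this density is

$$\mathrm E\exp(aR\,u^Tu')=\mathrm E\cosh^r(aR),$$

where $u'$ is an independent copy of $u$.

The first term of (5.6) is at most $\epsilon^4$ if $r<k$, and at most $\epsilon^4L^2/x$ if $r\ge k$. The second is at most $\epsilon^2L^2(e+x)^{5\epsilon}/x$. All these tend to zero, so $\mathrm{TV}(\mathbb P_1,\mathbb Q)\to0$.

Under this construction, $\|G\theta\|^2/\|\theta\|^2\sim\chi^2(r,\epsilon kL)$. This variable exceeds $\epsilon(r+\epsilon kL)$ with probability tending to one. Indeed, Chebyshev's inequality applies when its mean diverges, and comparison with $\chi^2(1)$ applies when its mean is bounded. Also $\|G\|\le4\sqrt m$ with probability tending to one. On these events,

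$$\gamma(\theta)\ge\frac{\|G\theta\|^2}{\|G\|^2}\ge\frac{\epsilon^2(r+kL)k\sigma^2}{16m}=\frac{\epsilon^3\gamma^*}{256}\ge\gamma.$$

*Step 3: The null.* If $r\ge k$, let $\mathbb P_0$ make $G$ and $y$ independent and standard Gaussian. Then

$$1+\chi^2\{Q\,\|\,N(0,I)\}\le\Big\{1+\frac{\cosh(4\sigma^2)-1}B\Big\}^k\le e^{k(\Lambda-1)^2/B}\le e^{2\epsilon^2}.$$

Hence $\mathrm{TV}(\mathbb P_0,\mathbb Q)\to0$.

Now let $r<k$, and put $\eta=1/(k^5\log B)$. Given $\theta\sim\pi$, draw the rows of $G$ independently from

$$N\{0,\ I-(1-\eta)\theta\theta^T/\|\theta\|^2\}.$$

Let $\mathbb P'$ be the law of $(G,\theta+z)$. Gaussian integration gives

$$1+\chi^2(\mathbb P'\|\mathbb Q)=\mathrm E\{1-(1-\eta)^2R^2\}^{-r/2}.$$

On $|R|\le1/2$, the integrand is at most $\cosh^r(2R)$. With $a=2$, the left side of (5.6) is at most

$$4\epsilon^2+4e^8(k/m)(e+m/k)^\epsilon\to0.$$

This region therefore contributes at most $1+o(1)$.

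On $|R|>1/2$, change measure to $\pi\otimes\pi$ at the cost of a factor $\Lambda^k$. The two supports must share more than $k/8$ positions, which has probability at most $2^kB^{-k/8}$. Condition on the positions and on $\theta'$. Then $|R|$ is at most the absolute cosine between $\xi\in\mathbb R^k$ and a fixed vector.

The density of $\xi$ is at most $10^k$ times the standard Gaussian density. For Gaussian $\xi$, the cosine has density at most $\sqrt k(1-t^2)^{(k-3)/2}$. Because $r\le k-1$,

$$\{1-(1-\eta)^2t^2\}^{-r/2}\le\eta^{-1/2}(1-t^2)^{-(k-2)/2}.$$

The contribution of $|R|>1/2$ is thus at most

$$(20\Lambda B^{-1/8})^k\sqrt{k/\eta}\int_{-1}^1\frac{dt}{\sqrt{1-t^2}}.$$

This tends to zero, since $B\to\infty$ and $\Lambda=B^{o(1)}$. Hence $\mathrm{TV}(\mathbb P',\mathbb Q)\to0$.

It remains to satisfy the constraints exactly. Let $J$ be the support of $\theta$, and let $\tilde\theta$ be the orthogonal projection of $\theta$ onto $\ker G\cap\mathbb R^J$. Then

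$$\|\theta-\tilde\theta\|\le\|G\theta\|/s_r(G_J),\qquad\|G\theta\|=O_p(\sqrt\eta\,\sigma k),$$

where $s_r$ denotes the $r$th singular value.

The restriction of $G_J$ to $\theta^\perp$ is a standard Gaussian $r\times(k-1)$ matrix. In this matrix, the distance of each row from the span of the others stochastically dominates $|N(0,1)|$. Its $r$th singular value is at least $r^{-1/2}$ times the least of these distances. It follows that $1/s_r(G_J)=O_p(k^{3/2})$, and so

$$\|\theta-\tilde\theta\|^2=O_p(\sigma^2/\log B)=o_p(1).$$

Let $\mathbb P_0$ be the law of $(G,\tilde\theta+z)$. Conditioning on $(G,\theta)$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P')\to0$.

*Step 4: Conditioning on the hypothesis.* Given $G$, the law of $y$ under $\mathbb P_0$ is a mixture over $\Theta_k\cap\ker C$. Under $\mathbb P_1$ it is a mixture over $\Theta_k$. Therefore

$$\alpha\le\Pi^*(\gamma)\le\alpha+\mathrm{TV}\{\mathbb P_0(\cdot\mid G),\mathbb P_1(\cdot\mid G)\}+\mathbb P_1\{\gamma(\theta)<\gamma\mid G\}.$$

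Both marginal laws of $G$ are equivalent to the standard Gaussian law and converge to it in total variation. By Steps 2 and 3, the last two terms have expectation $o(1)$ under that law. This proves (i).

*Step 5: The case $r\ge k$.* We use Lévy's inequality. If $f$ is 1-Lipschitz and $v$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr\{f(v)>\mathrm Ef(v)+t\}\le2e^{-cmt^2}$ for an absolute $c>0$.

For a fixed unit vector $\theta$, the variable $\|C\theta\|$ is distributed as the norm of $r$ coordinates of $v$. Taking $1/2$-nets on all supports of size $k$ requires at most $(5em/k)^k$ points. Thus, for all $r$ and $k$,

$$\sup_{\theta\in\Theta_k\setminus\{0\}}\frac{\|C\theta\|^2}{\|\theta\|^2}=O_p\Big\{\frac{r+k\log(em/k)}m\Big\}.\tag{5.7}$$

If $r\ge k$, then $\Theta_k\cap\ker C=\{0\}$ almost surely. By (5.7), $\gamma(\theta)\gg\gamma^*$ forces $\|\theta\|^2\gg k\log(1+\sqrt m/k)$. At this separation there are tests of $\theta=0$ whose size tends to zero and whose power tends to one uniformly over $\Theta_k$ (Collier, Comminges and Tsybakov, 2017). This proves (ii) for $r\ge k$.

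*Step 6: The case $r<k$.* If $k^2L\ge m\sqrt r$, then $\gamma^*\ge\sqrt r\log2$, and the Wald test suffices. Otherwise we use (3.2). Put $\rho^2=k^2L\tau^2/m\asymp\gamma^*$. Here $\tau\ge1$ and

$$\sqrt r\,e^{-\tau^2/4}\le k^2L/m\le\rho^2.\tag{5.8}$$

We first record two properties of $C$. The tail bound $\Pr(|v_1|>t)\le2e^{-mt^2/2}$ for a coordinate of a uniform unit vector gives

$$\mathrm E\|v_u\|^2\le4e^{-m\omega^2/2}\le4k^2/(mr).$$

Let $c_j$ be column $j$ of $C$. Lévy's inequality, union bounds, $r<k$ and $\log m\le L+2\log k$ now give

$$\max_{u\in\mathcal U}\|v_u\|=O_p(k/\sqrt{mr}),\qquad k\max_j\|c_j\|^2=O_p(k^2L/m).$$

Fix a matrix $C$ for which these bounds hold with given constants. The stochastic orders below are uniform over such $C$ and over $\theta\in\Theta_k$.

Let $\nu=\mathrm E\{y^--\psi_\tau(y^-)\}$. This vector vanishes off the support $J$ of $\theta$, so $\|\nu\|_1\le k\tau$. The map $t\mapsto t-\psi_\tau(t)$ is 1-Lipschitz. Gaussian concentration therefore yields

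$$E:=\max_{u\in\mathcal U}\big|v_u^T\{y^--\psi_\tau(y^-)-\nu\}\big|=O_p(k/\sqrt m).$$

Since $\|C^Tu-v_u\|_\infty\le\omega$, the definition of $\hat\nu$ implies

$$\|C(\hat\nu-\nu)\|\le2\max_{u\in\mathcal U}|u^TC(\hat\nu-\nu)|\le4\omega k\tau+4E=O_p(\rho).$$

Let $\zeta=\psi_\tau(y^+)-\mathrm E\psi_\tau(y^+)$. Then $C\{\psi_\tau(y^+)+\hat\nu\}=w+C_{J^c}\zeta_{J^c}$, where

$$w=C\theta/\sqrt2+C(\hat\nu-\nu)+C_J\zeta_J.$$

Since $\mathrm E\|C_J\zeta_J\|^2\le k\max_j\|c_j\|^2$, we obtain $\|w-C\theta/\sqrt2\|=O_p(\rho)$.

The vector $\zeta_{J^c}$ is independent of $w$. Its coordinates are independent and symmetric, with second moment at most $e^{-\tau^2/2}$ and fourth moment at most $3e^{-\tau^2/2}$. Using $\|C^TC\|_F^2=r$ and (5.8), we get

$$\mathrm E(T\mid w)=\|w\|^2+O(\rho^2),\qquad\operatorname{var}(T\mid w)\le e^{-\tau^2/2}(4\|w\|^2+5r)\le4\rho^2\|w\|^2+5\rho^4.$$

Thus $T=O_p(\gamma^*)$ under the null. If $\|C\theta\|^2\ge\gamma\gg\gamma^*$, then $T=\{1/2+o_p(1)\}\|C\theta\|^2$. Rejecting when $T>\sqrt{\gamma\gamma^*}$ proves (ii). ∎

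### 5.3. Proof of Theorem 4.1

**Lemma 5.3.** *Let $\xi_i$ be independent centered random vectors whose sum has covariance $V$. Let $\zeta\sim N(0,\Gamma)$ be independent of them, with $\Gamma\succeq\sigma^2I$. Then, for an absolute constant $c$,*

$$\mathrm{TV}\Big\{\sum_i\xi_i+\zeta,\ N(0,V+\Gamma)\Big\}\le c\sigma^{-3}\sum_i\mathrm E\|\xi_i\|^3.$$

Applying (B2) to each column of $K$ gives

$$\|K(\beta)-K(\beta')\|_F=O(\sqrt d\,\|\beta-\beta'\|),\qquad\beta,\beta'\in\mathcal N.\tag{5.9}$$

We also use a consequence of Pinsker's inequality. For Gaussian laws with covariances bounded below, the total variation distance is at most a constant times the distance between the means plus the Frobenius distance between the covariances.

*Proof of (i).* Write $K=K(\beta^*)$, and let $M$ be the $d\times m$ matrix with blocks $I$ and $-K_{SS}^{-1}K_{S\mathcal M}$. Then $\|M\|=O(1)$ and $M^TKM=\Omega^{-1}$. Consider the submodel

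$$\beta(\theta)=\beta^*+n^{-1/2}M\theta,\qquad\|\theta\|\le c_1\sqrt m.$$

It lies in $\mathcal N$ for large $n$. By (5.2) and Step 1 of Section 5.2, a constant $c_1$ can be chosen so that this ball carries all the priors used above.

The submodel is an exponential family with natural parameter $\theta$ and statistic

$$Z=n^{-1/2}M^T\sum_iX_i\{Y_i-b'(X_i^T\beta^*)\}.$$

In the Gaussian linear model, $\Omega Z$ is sufficient and has exactly the law (2.1).

In the other models, choose $\sigma$ with $\sigma\sqrt m\to0$ and $\Delta_n/\sigma^3\to0$. Put $W=Z+\sigma\zeta$, with $\zeta$ independent and standard Gaussian. Adding $\sigma^2\theta$ to $W$ changes the law of $(Y,W)$ by at most $\sigma\|\theta\|=o(1)$. In the modified family, the likelihood ratio against $\theta=0$ is proportional to $e^{\theta^TW}$, so $W$ is sufficient. Hence any test based on $Y$ is matched, uniformly up to $o(1)$, by a test based on $W$.

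By (5.9),

$$\|\mathrm E_\theta Z-\Omega^{-1}\theta\|+\|\operatorname{cov}_\theta(Z)-\Omega^{-1}\|_F=O(m\sqrt{d/n})=o(1).$$

Lemma 5.3 and (B3) show that $W$ is uniformly within $o(1)$ of $\Omega^{-1}y+\sigma\zeta$ in total variation. Every test in the submodel is therefore matched by a randomized test in (2.1). Step 5 of Section 5.1 and Step 4 of Section 5.2 apply with additional $o(1)$ errors in size and power. This proves (i).

*Proof of (ii).* By (4.1), $\|\hat\beta-\beta^*\|=O_p(\sqrt{d/n})$. Then (B1) and (5.9) give $\|\hat\Omega-\Omega\|_F=O_p(d/\sqrt n)=o_p(1)$.

Let $\sum_i\xi_i$ be the $\mathcal M$ coordinates of the linear term in (4.1). Given the data, the law of $\hat y$ is within $o_p(1)$ of

$$N\Big(\sqrt n\beta^*_{\mathcal M}+\sum_i\xi_i,\ 2c_0I-\Omega\Big).$$

The sum has covariance $\Omega$, and $\sum_i\mathrm E\|\xi_i\|^3=O(\Delta_n)$. Lemma 5.3 completes the proof. ∎

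### 5.4. Proofs of the lemmas

*Proof of Lemma 5.1.* Let $\lambda$ be the arcsine law on $[-1,1]$, and let $T_l$ be the Chebyshev polynomials. For $|\mu|\le\varepsilon/(4D^2)$, put

$$w(t)=2\sum_{l=1}^D\{T_l(0)-T_l(-\mu)\}T_l(t).$$

By orthogonality, $\int fw\,d\lambda=f(0)-f(-\mu)$ for every polynomial $f$ of degree at most $D$. Since $|T_l'|\le2l$ on $[-1/2,1/2]$, we have $|w|\le4D^2|\mu|\le\varepsilon$. Hence

$$F_{\varepsilon,\mu}=(1-\varepsilon)\delta_{-\mu}+\{\varepsilon+(1-\varepsilon)w\}\lambda$$

is a probability law. It satisfies (a), and its first $D$ moments are those of $F_{\varepsilon,0}=(1-\varepsilon)\delta_0+\varepsilon\lambda$. In particular, it has mean zero and variance $\varepsilon/2$. For other values of $\mu$, set $F_{\varepsilon,\mu}=F_{\varepsilon,0}$.

Let $F$ be a law on $[-1,1]$ with moments $m_l$. The density of $F*N(0,1)$ relative to $N(0,1)$ is $\sum_lm_l\mathrm{He}_l/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. By orthogonality and the Cauchy–Schwarz inequality, the distance in (b) is at most $(\sum_{l>D}1/l!)^{1/2}\le(D!)^{-1/2}$. ∎

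*Proof of Lemma 5.2.* The blocks of $(\theta,\theta')$ are independent. Consider one block, with prior $\pi_1$. Put $p_v(y)=\exp(v^Ty-\|v\|^2/2)$ and $\bar p=\int p_v\,\pi_1(dv)$. The two posterior draws have density

$$f(v,v')=\mathrm E_0(p_vp_{v'}/\bar p)=e^{v^Tv'}\,\mathrm E_{v+v'}(1/\bar p)$$

with respect to $\pi_1\otimes\pi_1$. Two applications of Jensen's inequality give

$$\frac{e^{v^Tv'}}{\int e^{(v+v')^Tv''}\pi_1(dv'')}\le f(v,v')\le\int e^{(v-v'')^T(v'-v'')}\pi_1(dv'').$$

All three vectors have norm at most $2\sigma$, so $\Lambda^{-1}\le f\le\Lambda$. This proves the first assertion.

Let $U_i=\sigma^{-2}v^Tv'$ for block $i$. Then $|U_i|\le4$ and $|R|\le|\sum_iU_i|/k$. Under $\pi_1\otimes\pi_1$, the variable $U_i$ is centered and is nonzero with probability $1/B$. Under the law of the posterior draws, we therefore have

$$|\mathrm EU_i|\le4(\Lambda-1)/B,\qquad\mathrm EU_i^2\le16\Lambda/B.$$

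Let $g$ be $a/k$ times a sum of $r$ independent random signs. It satisfies $|g|\le ar/k$ and is sub-Gaussian with variance proxy $s^2=a^2r/k^2$. The inequality $e^t\le1+t+t^2e^{|t|}/2$ gives

$$\mathrm E\cosh^r(aR)\le\mathrm Ee^{g\sum_iU_i}\le\mathrm Ee^{gM_1+g^2M_2},$$

where $M_1=k\,\mathrm EU_1$ and $M_2=8k\Lambda e^{4ar/k}/B$. Since $1/B\le2k/m$, condition (5.6) implies $s^2(M_1^2+M_2)\to0$. By the Cauchy–Schwarz inequality, the last expectation is at most $e^{s^2M_1^2}(1-4s^2M_2)^{-1/4}\to1$. ∎

*Proof of Lemma 5.3.* For a Borel set $\mathcal A$, let $f(x)=\Pr(x+\zeta\in\mathcal A)$. Differentiating the Gaussian density gives $|\partial_v^3f|\le\sqrt6\,\sigma^{-3}\|v\|^3$. Following Lindeberg, replace each $\xi_i$ in turn by a centered Gaussian vector $g_i$ with the same covariance. The Taylor terms of orders one and two cancel. Since $\mathrm E\|g_i\|^3\le3^{3/4}\mathrm E\|\xi_i\|^3$, the remainders sum to the stated bound. ∎

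## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45** 615–646.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. and Wang, Y. (2018). Minimax rate of testing in sparse linear regression. arXiv:1804.06494.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* **49** 272–294.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

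Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory* **67** 7355–7361.

Drineas, P., Mahoney, M. W. and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. *Proc. ACM–SIAM Symp. Discrete Algorithms* 1127–1136.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* **57** 1548–1566.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

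Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46** 2416–2451.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* **47** 2671–2703.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Trans. Amer. Math. Soc.* **54** 426–482.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
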